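# Unbiased Rounding: A Short Proof of the Convergence Rate for Wahkon Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Wahkon networks compose univariate link functions from a reproducing kernel Hilbert space (RKHS) and are fitted by penalized least squares. Chen, Zhong and Ma derive their convergence rate by combining an entropy bound with the empirical-process theory of penalized estimators. We give a short, self-contained proof that does not need this theory. Every network is the exact mean of a random function that has small variance, takes values in a fixed countable set, and has a short expected description. Under squared loss, replacing the network by this random function costs only its variance, so one Chernoff bound for a countable set gives the rate. The proof covers every smoothness exponent $\alpha>0$, loses no logarithmic factor, and yields a finite-sample bound with explicit constants.

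## 1 Introduction

Convergence rates in nonparametric regression balance resolution against complexity. If a function class has metric entropy of order $\delta^{-1/\alpha}$ at resolution $\delta$, the target bound for the squared error is $\delta^2+\delta^{-1/\alpha}/n$. This is easy to prove for an estimator chosen from a finite net. It is harder for a minimizer over the whole class, because moving the minimizer to the nearest net point can change its empirical loss by order $\delta$ instead of $\delta^2$. The usual remedy is to control the increments of an empirical process at all finer scales. The main statistical result of Chen, Zhong and Ma (2026, Theorem 5.1), the convergence rate of the Wahkon estimator, relies on that theory.

We round the minimizer at random instead. If a random function $G$ has mean $f$, then for every observation $(\mathbf x,y)$,

$$
\mathbb E\,[y-G(\mathbf x)]^2=[y-f(\mathbf x)]^2+\operatorname{Var}G(\mathbf x). \tag{1}
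$$

The first-order error vanishes identically, even when $f$ was chosen using the data. The rounding occurs only in the proof, and the estimator is unchanged.

This article has three contributions. First, we construct an *unbiased rounding* from an entropy bound, using one formula and geometric series. Second, we deduce the *Wahkon convergence rate* from it without invoking any result of empirical-process theory. Third, we give a *finite-sample bound* that is explicit in the depth and widths.

## 2 Background and Motivation

**Empirical-process proofs.** Chen, Zhong and Ma (2026) bound the entropy of the network class and refer to van de Geer (2000) for the estimation error. Written out, that route uses a chaining inequality, a peeling argument, and a comparison of empirical and population norms. Liang, Rakhlin and Sridharan (2015) simplify localization through offset Rademacher complexity, while retaining symmetrization and chaining.

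The most direct earlier route we know is Theorem 1 of Balázs, György and Szepesvári (2016), which covers penalized estimators, random design and general losses. It combines an exponential moment bound on a coarse net, a chaining inequality for the loss increments, and a bound on the remainder below the finest net. For squared loss, our proof needs only the first of these three probabilistic estimates.

**Description-length bounds.** Risk bounds for countable classes with summable weights go back to Barron and Cover (1991), and Proposition 4.2 is a version of their argument. Barron, Huang, Li and Luo (2008) and Chatterjee and Barron (2014) extend such bounds to $\ell_1$-penalized estimators by unbiased random discretization, in the manner of Maurey's sampling argument (Pisier, 1981). We follow their strategy. What we add is a discretization for classes described only by their entropy. Grünwald and Mehta (2017) also connect description length to such classes, through Talagrand's inequality and Rademacher complexity.

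**Randomized telescoping.** Sampling one term of a telescoping series and dividing by its probability is the single-term estimator of Rhee and Glynn (2015); see also McLeish (2011). We apply it to the series of successive net approximations used in chaining (Dudley, 1967). Convex combinations of rescaled increments also appear in the convex-hull formulation of chaining (Talagrand, 2014). Our proof therefore still uses nets at all scales, but only in a construction that involves no data. We have not found this combination with (1) in the literature.

**Other related works.** Covering a composition through covers of its components is standard; see Horowitz and Mammen (2007) and Schmidt-Hieber (2020). Chen, Zhong and Ma use the same idea. Our count of Lipschitz functions is that of Kolmogorov and Tikhomirov (1959). Both arguments are included in full.

## 3 The Wahkon Network

### 3.1 Model and Architecture

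We observe $n$ independent copies $(\mathbf x_i,y_i)$ of $(\mathbf X,Y)$, where $Y=\eta(\mathbf X)+\epsilon$, $\mathbf X\in\Omega_X\subset\mathbb R^D$, and $\eta\in L^2(P_{\mathbf X})$. We write $\|\cdot\|_2$ for the norm of $L^2(P_{\mathbf X})$. The noise is conditionally sub-Gaussian:

$$
\mathbb E\,[e^{t\epsilon}\mid\mathbf X]\le e^{\sigma^2t^2/2},\qquad t\in\mathbb R. \tag{2}
$$

A network with widths $D_0=D,D_1,\dots,D_L=1$ is a collection of links $\phi^{(l)}_{jk}$ in an RKHS $\mathcal H_{\mathcal K}$ of univariate functions. It computes $f(\mathbf x)=x_1^{(L)}$ from $\mathbf x^{(0)}=\mathbf x$ by

$$
x^{(l)}_j=\sum_{k=1}^{D_{l-1}}\phi^{(l)}_{jk}\bigl(x^{(l-1)}_k\bigr),\qquad 1\le j\le D_l,\quad 1\le l\le L. \tag{3}
$$

We use the same symbol for a network and the function it computes.

### 3.2 Penalized Estimation

For weights $\lambda_l>0$, the fitting criterion is

$$
\mathcal L(f)=\sum_{i=1}^n[y_i-f(\mathbf x_i)]^2+nJ(f),\qquad
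J(f)=\sum_{l=1}^L\lambda_l\sum_{j,k}\bigl\|\phi^{(l)}_{jk}\bigr\|_{\mathcal H_{\mathcal K}}^2 .
$$

It is convenient to subtract the loss of $\eta$. For a bounded measurable function $g$, put

$$
R_n(g)=\frac1n\sum_{i=1}^n\Bigl\{[y_i-g(\mathbf x_i)]^2-\epsilon_i^2\Bigr\}.
$$

If $g$ is nonrandom, then $\mathbb E R_n(g)=\|g-\eta\|_2^2$.

## 4 A Network as the Mean of a Random Codeword

A *codebook* is a countable list $\mathcal G$ of bounded measurable functions on $\Omega_X$, together with lengths $c(g)\ge0$ satisfying $\sum_{g\in\mathcal G}e^{-c(g)}\le1$. A function may be listed more than once. The codebook does not depend on the data.

### 4.1 Unbiased Rounding

**Proposition 4.1 (Unbiased rounding).** *Let $\mathcal F$ be a class of bounded measurable functions, and let $\delta>0$ and $H\ge0$. Suppose that for every integer $k\ge0$ there is a sup-norm $2^{-k}\delta$-net $\mathcal N_k\subset\mathcal F$ with $\log|\mathcal N_k|\le2^kH$. Then there is a codebook in which every $f\in\mathcal F$ has a random codeword $G$ satisfying, for all $\mathbf x$,*

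$$
\mathbb E_G\,G(\mathbf x)=f(\mathbf x),\qquad
\mathbb E_G[G(\mathbf x)-f(\mathbf x)]^2\le14\delta^2,\qquad
\mathbb E_G\,c(G)\le 8H+\tfrac32 .
$$

Here $\mathbb E_G$ averages over the rounding alone. The codeword is a coarse approximation of $f$ plus one rescaled correction from a random level $k$. That correction has squared size of order $4^{-k}\delta^2$ before rescaling, and its description has length of order $2^kH$. We choose level $k$ with probability proportional to $3^{-k}$. The variance and expected length are then controlled because $2<3<4$.

### 4.2 Risk Bound for Codewords

Codewords need not be networks and need not be uniformly bounded. We therefore measure their error after truncation.

**Proposition 4.2 (Countable risk bound).** *Assume (2). Fix a codebook and a number $v>0$ with $v\ge4\sigma^2$, and put*

$$
T(g)=\int\min\{(g-\eta)^2,v\}\,dP_{\mathbf X}.
$$

*There is a random variable $Z\ge0$, determined by the sample, such that $\mathbb EZ\le1$ and*

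$$
T(g)\le4R_n(g)+\frac{4v}{n}\,[c(g)+Z]\qquad\text{for all }g\in\mathcal G. \tag{4}
$$

## 5 Asymptotic Analysis

We use the three regularity assumptions of Chen, Zhong and Ma, stated in Appendix A.3. They require a bounded domain, uniformly Lipschitz links with RKHS norm at most $C_\phi D_l^{-\beta}$, and an RKHS unit ball with sup-norm entropy at most $C_2\delta^{-1/\alpha}$. Let $\mathcal F_{\mathrm{Wahkon}}$ be the resulting class of networks. Let $\eta^*$ be a best $L^2(P_{\mathbf X})$ approximation to $\eta$ in this class, and put $\Delta_{\mathrm{approx}}=\|\eta^*-\eta\|_2$.

The estimator $\widehat\eta$ may be any measurable choice of a network in $\mathcal F_{\mathrm{Wahkon}}$ with $\mathcal L(\widehat\eta)\le\mathcal L(\eta^*)$. This includes a minimizer over $\mathcal F_{\mathrm{Wahkon}}$, and an unrestricted minimizer whose links satisfy the assumptions.

**Theorem 5.1 (Convergence rate).** *Suppose that (2) and Assumptions A.1–A.3 hold, with any $\alpha,\beta>0$. Put $\gamma=\min\{1,1/\alpha\}$, and let $B$ and $M$ be the explicit entropy and diameter constants of Lemma A.4. For every $n\ge1$ and $\delta>0$,*

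$$
\mathbb E\|\widehat\eta-\eta\|_2^2\le
10\Delta_{\mathrm{approx}}^2+8J(\eta^*)+140\delta^2+
(4\sigma^2+M^2)\,\frac{64B\delta^{-\gamma}+20}{n}. \tag{5}
$$

*In particular, for any given architecture and $\lambda_l\asymp\lambda_n$,*

$$
\|\widehat\eta-\eta\|_2^2
=O_p\Bigl(\Delta_{\mathrm{approx}}^2+\lambda_n+A_D\,n^{-1}\lambda_n^{-1/(2\alpha)}\Bigr),
\qquad A_D=\Bigl(\prod_{l=0}^LD_l\Bigr)^{(\alpha+1-\beta)/\alpha}. \tag{6}
$$

Statement (6) is Theorem 5.1 of Chen, Zhong and Ma. The four terms of (5) account for approximation, regularization, the variance of the rounding, and the length of the codeword. Taking $\lambda_n\asymp(A_D/n)^{2\alpha/(2\alpha+1)}$ in (6) gives squared error $O_p(\Delta_{\mathrm{approx}}^2+(A_D/n)^{2\alpha/(2\alpha+1)})$. For $\alpha<1$, taking $\lambda_n\asymp\delta^2\asymp n^{-2/3}$ in (5) improves the second term to $n^{-2/3}$.

**Remark 1 (Hypotheses).** The original statement does not list a tail condition on the noise. Condition (2) includes the Gaussian model of that paper's Section 4.2 and is the standard condition in the least-squares theory it cites. Centered noise alone does not suffice (Appendix B.1). As in the original proof, the assumption on the links applies to the fitted network as well as to $\eta^*$.

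**Remark 2 (Dependence on the widths).** The constant implicit in (6) depends on the architecture. The same is true in the original proof, which absorbs the propagation of errors between layers and the link norms of $\eta^*$ into constants. This dependence cannot be removed (Appendix B.2). When the architecture grows with $n$, the explicit bound (5) still applies.

## 6 Conclusion

The Wahkon rate follows from a covering of the network class, an unbiased rounding, and a Chernoff bound for a countable set. The bias–variance identity (1) replaces the stochastic analysis of increments. The Chernoff bound is stated directly in terms of the design distribution, so no separate localization or comparison of norms is needed.

The argument uses squared loss, sup-norm entropy and a bounded class, all of which are available here. It does not address fitted links that violate the norm or Lipschitz constraints. Extending it to such fits, or to heavy-tailed noise, would require further work.

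## References

Balázs, G., A. György, and C. Szepesvári (2016). Chaining bounds for empirical risk minimization. arXiv:1609.01872.

Barron, A. R. and T. M. Cover (1991). Minimum complexity density estimation. *IEEE Transactions on Information Theory* 37, 1034–1054.

Barron, A. R., C. Huang, J. Q. Li, and X. Luo (2008). The MDL principle, penalized likelihoods, and statistical risk. In *Festschrift for Jorma Rissanen*. Tampere University Press.

Chatterjee, S. and A. R. Barron (2014). Information theory of penalized likelihoods and its statistical implications. arXiv:1401.6714.

Chen, Y., W. Zhong, and P. Ma (2026). Wahkon: A statistically principled deep RKHS superposition network. arXiv:2605.14041.

Dudley, R. M. (1967). The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. *Journal of Functional Analysis* 1, 290–330.

Grünwald, P. D. and N. A. Mehta (2017). A tight excess risk bound via a unified PAC-Bayesian–Rademacher–Shtarkov–MDL complexity. arXiv:1710.07732.

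Horowitz, J. L. and E. Mammen (2007). Rate-optimal estimation for a general class of nonparametric regression models with unknown link functions. *Annals of Statistics* 35, 2589–2619.

Kolmogorov, A. N. and V. M. Tikhomirov (1959). $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. *Uspekhi Matematicheskikh Nauk* 14(2), 3–86.

Liang, T., A. Rakhlin, and K. Sridharan (2015). Learning with square loss: Localization through offset Rademacher complexity. arXiv:1502.06134.

McLeish, D. (2011). A general method for debiasing a Monte Carlo estimator. *Monte Carlo Methods and Applications* 17, 301–315.

Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, École Polytechnique.

Rhee, C.-H. and P. W. Glynn (2015). Unbiased estimation with square root convergence for SDE models. *Operations Research* 63, 1026–1043.

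Schmidt-Hieber, J. (2020). Nonparametric regression using deep neural networks with ReLU activation function. *Annals of Statistics* 48, 1875–1897.

Talagrand, M. (2014). *Upper and Lower Bounds for Stochastic Processes*. Springer.

van de Geer, S. (2000). *Empirical Processes in M-Estimation*. Cambridge University Press.

# Appendix

## A Proofs of Main Results

### A.1 Proof of Proposition 4.1

For $k\ge1$, put $p_k=2\cdot3^{-k}$, so that $\sum_kp_k=1$. At level $k$, list all functions

$$
u+\frac{w-w'}{p_k},\qquad u\in\mathcal N_0,\quad w\in\mathcal N_k,\quad w'\in\mathcal N_{k-1},
$$

and give each the length $2^{k+1}H+k$. Since $1+2^k+2^{k-1}\le2^{k+1}$, this level has at most $\exp(2^{k+1}H)$ entries. Hence $\sum_ge^{-c(g)}\le\sum_{k\ge1}e^{-k}<1$, and the list is a codebook.

Given $f\in\mathcal F$, choose $f_k\in\mathcal N_k$ with $\|f_k-f\|_\infty\le2^{-k}\delta$. Let $G$ be the level-$k$ entry

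$$
G=f_0+\frac{f_k-f_{k-1}}{p_k}\qquad\text{with probability }p_k .
$$

We have $\|f_k-f_{k-1}\|_\infty\le3\cdot2^{-k}\delta$. The following series therefore converge absolutely at every point:

$$
\begin{aligned}
\mathbb E_G\,G&=f_0+\sum_{k\ge1}(f_k-f_{k-1})=f,\\
\mathbb E_G(G-f)^2&\le\mathbb E_G(G-f_0)^2=\sum_{k\ge1}\frac{(f_k-f_{k-1})^2}{p_k}
\le\frac92\,\delta^2\sum_{k\ge1}\Bigl(\frac34\Bigr)^k\le14\delta^2,\\
\mathbb E_G\,c(G)&=\sum_{k\ge1}2\cdot3^{-k}\,(2^{k+1}H+k)=8H+\tfrac32 .
\end{aligned}
$$

The first inequality holds because the mean minimizes mean squared deviation. $\square$

### A.2 Proof of Proposition 4.2

Fix $g$ and put $d=g(\mathbf X)-\eta(\mathbf X)$, so that $[Y-g(\mathbf X)]^2-\epsilon^2=d^2-2\epsilon d$. We use, in order, condition (2), the bound $v\ge4\sigma^2$, and the inequality $e^{-t}\le1-t/2$ on $[0,1/2]$:

$$
\mathbb E\bigl[e^{-(d^2-2\epsilon d)/v}\mid\mathbf X\bigr]
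\le e^{-d^2/v+2\sigma^2d^2/v^2}
\le e^{-\min\{d^2,v\}/(2v)}
\le1-\frac{\min\{d^2,v\}}{4v}.
$$

The expectation of the right side is $1-T(g)/(4v)\le e^{-T(g)/(4v)}$. Independence gives $\mathbb E\,e^{-nR_n(g)/v}\le e^{-nT(g)/(4v)}$. Thus

$$
Z=\sum_{g\in\mathcal G}\exp\Bigl\{\frac n{4v}\,[T(g)-4R_n(g)]-c(g)\Bigr\}
$$

satisfies $\mathbb EZ\le\sum_ge^{-c(g)}\le1$. Since $t\le e^t$, every exponent in this sum is at most $Z$. This is (4). $\square$

### A.3 Preliminary Material for the Proof of Theorem 5.1

**Assumption A.1 (Bounded domain).** The set $\Omega_X$ is bounded.

**Assumption A.2 (Smooth links).** There are constants $C_\phi,\beta,\Lambda>0$ and a compact interval $I$ with the following property. For every network in $\mathcal F_{\mathrm{Wahkon}}$ and every input in $\Omega_X$, all link arguments in (3) lie in $I$. Each link is $\Lambda$-Lipschitz on $I$ and satisfies $\|\phi^{(l)}_{jk}\|_{\mathcal H_{\mathcal K}}\le C_\phi D_l^{-\beta}$.

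**Assumption A.3 (RKHS entropy).** There are $C_2,\alpha>0$ such that, for every $\delta>0$, the unit ball of $\mathcal H_{\mathcal K}$ is covered by at most $\exp(C_2\delta^{-1/\alpha})$ balls of radius $\delta$ in the sup-norm on $I$.

By Assumption A.3, the unit ball is totally bounded in this norm, and hence bounded by some $\kappa>0$. Every link is therefore bounded on $I$ by $\rho=\kappa C_\phi$. Recall that $\gamma=\min\{1,1/\alpha\}$, and define

$$
S=\sum_{l=1}^L\Lambda^{L-l}\prod_{m=l-1}^{L-1}D_m,\qquad
b_l=\begin{cases}C_2\,(2C_\phi D_l^{-\beta})^{1/\alpha},&\alpha\ge1,\\[2pt] 9(\rho+\Lambda|I|),&\alpha<1.\end{cases}
$$

**Lemma A.4 (Entropy bound).** *The class $\mathcal F_{\mathrm{Wahkon}}$ has sup-norm diameter at most $M=2\rho D_{L-1}$. For every $\delta>0$, it contains a sup-norm $\delta$-net with at most $\exp(B\delta^{-\gamma})$ elements, where*

$$
B=S^\gamma\sum_{l=1}^LD_{l-1}D_l\,b_l .
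$$

*Proof.* The output is a sum of $D_{L-1}$ links, which gives the diameter bound.

For every $r>0$, the possible links in layer $l$ can be partitioned into at most $\exp(b_lr^{-\gamma})$ cells of sup-norm diameter at most $r$. When $\alpha\ge1$, this is Assumption A.3 after rescaling.

When $\alpha<1$, we use the Lipschitz condition. One cell suffices if $r\ge2\rho$. Otherwise, divide $I$ into $\lceil2\Lambda|I|/r\rceil$ equal intervals and record $\lfloor2\phi(t)/r\rfloor$ at their endpoints. Two links with the same record differ by at most $r/2$ at these points, and so by at most $r$ on $I$. The first entry has at most $4\rho/r+2$ possible values, and consecutive entries differ by at most one. The number of records is thus at most

$$
(4\rho/r+2)\,3^{\lceil2\Lambda|I|/r\rceil}\le\exp\{9(\rho+\Lambda|I|)/r\}.
$$

Now take two networks whose corresponding links lie in the same cells. Let $e_l$ be the supremum, over units and inputs, of the absolute difference between their layer-$l$ outputs. By (3),

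$$
e_0=0,\qquad e_l\le D_{l-1}(r+\Lambda e_{l-1}),
$$

so $e_L\le Sr$. Set $r=\delta/S$ and select one network for each assignment of cells that occurs in the class. Since layer $l$ has $D_{l-1}D_l$ links, this gives the required net. $\square$

### A.4 Proof of Theorem 5.1

Put $v=4\sigma^2+M^2$ and $H=B\delta^{-\gamma}$. Since $\gamma\le1$, Lemma A.4 provides $2^{-k}\delta$-nets of log-cardinality at most $2^kH$. Take the codebook of Proposition 4.1 and the corresponding variable $Z$ of Proposition 4.2.

Fix the sample and any $f\in\mathcal F_{\mathrm{Wahkon}}$, and let $G$ be its random codeword. Identity (1) gives $\mathbb E_GR_n(G)\le R_n(f)+14\delta^2$. Averaging (4) over $G$ therefore yields

$$
\mathbb E_GT(G)\le4R_n(f)+56\delta^2+\frac{4v}n\Bigl(8H+\frac32+Z\Bigr). \tag{7}
$$

To remove the truncation, we use the pointwise inequality

$$
(f-\eta)^2\le2\min\{(G-\eta)^2,v\}+2(G-f)^2+2(\eta^*-\eta)^2. \tag{8}
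$$

Where $(G-\eta)^2\le v$, it follows from $f-\eta=(f-G)+(G-\eta)$. Elsewhere, it follows from $f-\eta=(f-\eta^*)+(\eta^*-\eta)$ and $(f-\eta^*)^2\le M^2\le v$.

Integrate (8) with respect to $P_{\mathbf X}$, average over $G$, and insert (7). The result is

$$
\|f-\eta\|_2^2\le8R_n(f)+2\Delta_{\mathrm{approx}}^2+140\delta^2+\frac vn\,(64H+12+8Z).
$$

This holds for all $f\in\mathcal F_{\mathrm{Wahkon}}$ with the same $Z$, so we may take $f=\widehat\eta$. Since $\mathcal L(\widehat\eta)\le\mathcal L(\eta^*)$ and $J\ge0$,

$$
R_n(\widehat\eta)\le R_n(\eta^*)+J(\eta^*).
$$

Taking expectations, with $\mathbb ER_n(\eta^*)=\Delta_{\mathrm{approx}}^2$ and $\mathbb EZ\le1$, proves (5).

For (6), take $\delta^2=\lambda_n$. Assumption A.2 gives

$$
J(\eta^*)\le C_\phi^2\sum_{l=1}^L\lambda_lD_{l-1}D_l^{1-2\beta}=O(\lambda_n).
$$

If $\lambda_n\le1$, then $1\le\lambda_n^{-\gamma/2}\le\lambda_n^{-1/(2\alpha)}$. Since $v$, $B$ and $A_D>0$ do not depend on $n$, the last term of (5) is $O(A_Dn^{-1}\lambda_n^{-1/(2\alpha)})$. If $\lambda_n>1$, that term is $O(1/n)$ and hence $O(\lambda_n)$. Markov's inequality now gives (6). $\square$

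## B Examples Concerning the Hypotheses

These examples support Remarks 1 and 2 and are not used in the proof. In each, $C_\phi=1$, $I=[-1,1]$ and $\Delta_{\mathrm{approx}}=0$. The RKHS is spanned by one bounded Lipschitz function, so Assumption A.3 holds for every $\alpha>0$.

### B.1 Centered Noise Is Not Enough

Take $\mathcal K\equiv1$, widths $(1,1)$, $\eta=0$ and $\lambda_n=n^{-2\alpha/(2\alpha+1)}$. Let the noise be symmetric $p$-stable with $1<p<2$, so that it has mean zero. The fit is the constant $\bar y/(1+\lambda_n)$, clipped to $[-1,1]$. Since $\bar y$ has the law of $n^{1/p-1}\epsilon$, the squared error has exact order $n^{-2(p-1)/p}$ in probability. For $p$ close to $1$, this contradicts (6).

### B.2 The Constant in (6) Depends on the Architecture

**Growing hidden width.** Let $\beta>\alpha+1$. Take $\mathcal K\equiv1$, widths $(1,w,1)$, $\eta=0$, noise uniform on $\{-1,1\}$, and $\lambda_l=\lambda_n=n^{-2}$. The minimizer has zero first-layer links and equal second-layer links, all of which satisfy Assumption A.2. Its output is $\bar y/(1+\lambda_n/w)$, so $n\|\widehat\eta-\eta\|_2^2$ converges in law to $\chi_1^2$ for any sequence $w=w_n$. However, $A_D\to0$ as $w\to\infty$. For sufficiently large $w_n$, a version of (6) uniform in the widths would give $O_p(n^{-2})$.

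**Growing input dimension.** Let $\alpha,\beta>0$ be arbitrary. Take $\mathcal K(s,t)=h(s)h(t)$ with $h(t)=\sin(\pi t/2)$, widths $(D,1)$, and $\lambda_n=1/D$. Let $\mathbf X$ be uniform on the standard basis of $\mathbb R^D$, and let $Y=\sum_kh(X_k)=1$ without noise. If the $k$th basis vector is observed $n_k$ times, the fitted link is $a_kh$ with $a_k=n_k/(n_k+n/D)$. Concavity gives $D^{-1}\sum_ka_k\le1/2$, and hence

$$
\|\widehat\eta-\eta\|_2^2=\frac1D\sum_{k=1}^D(1-a_k)^2\ge\frac14 .
$$

For $D=\lceil\log(n+1)\rceil$, the expression inside $O_p$ in (6) tends to zero.
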